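# Sharing Probability Values in Universal Context Modeling and Data Compression

Claude

*Autonomous unpublished manuscript*

*Keywords: universal coding, tree sources, ranking, context-tree weighting, individual sequences*

Weinberger and Seroussi showed that sequential ranking reduces the expected redundancy of a tree source over α symbols to ½k′(α−1) log n + O(1). Here k′ counts the states that remain after merging siblings whose distributions agree up to a permutation of the alphabet. They left open whether a scheme analogous to context-tree weighting could obtain this saving on every individual sequence.

We give such a scheme, with a smaller model cost. It is sequential, and it runs in time polynomial in the sequence length, the alphabet size and the depth. Each distinct probability value is paid for once, wherever in the tree it occurs. The coefficient of log n is never larger than before and can be exponentially smaller. The remaining term is explicit and independent of the numerical values of the probabilities. No ergodicity or positivity is assumed, and no bound on the depth needs to be known.

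## 1 Introduction

A universal code pays about ½ log n bits for each free parameter of its model [1]. Context modeling therefore tries to avoid learning the same number twice. Tree sources do so by merging sibling states with equal distributions, a saving realized by Algorithm Context [2] and by context-tree weighting (CTW) [3].

Weinberger and Seroussi [4] explained the benefit of prediction in the same terms: it lets siblings merge when their distributions differ only by a permutation of the alphabet. Let T be a tree source with positive probabilities and a known bound m on its depth, and let k′ states remain after such merging. Their P-Context algorithm has a code length satisfying

$$\frac1n E_T L(x^n)\le H_n(T)+\frac{k'(\alpha-1)}{2n}\log n+O(n^{-1}),\tag{1}$$

where H_n(T) is the per-symbol entropy and the last term depends on T. A second theorem covers ergodic sources with zero probabilities, at the price of one superfluous parameter for each merged state that has a zero.

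Two questions remain. First, (1) holds only on average, and P-Context has linear redundancy on some sequences (see Section 2). A mixture over all permutations at all nodes would repair this, but its implementation in the manner of CTW is posed in [4] as an open problem. Can the pointwise guarantee be had efficiently? Second, only complete sets of siblings are merged. Must a distribution that recurs elsewhere in the tree be paid for again?

We answer both questions with an algorithm called *Value-Weighting*. In simplified form, our main theorem says that for **every sequence** and **every tree source** of depth at most m, with k states and d distinct sorted probability vectors,

$$L(x^n)\le-\log P_T(x^n)+\frac{D(T)}2\log n+O\big(k(\alpha+d)\log\alpha\big),\tag{2}$$

where the implied constant is absolute and

$$D(T)\le d(\alpha-1)\le k'(\alpha-1).$$

Zeros and repeated entries reduce D(T) further. The algorithm uses n√K · poly(α, m, log n) bit operations, where K ≤ min(n, α^m) is the number of contexts of length m that occur. For fixed α and m this is polylogarithmic per symbol, amortized.

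If time is unrestricted, bounds like (2) follow by mixing over all patterns of equalities among the parameters, as in hierarchical universal coding [5]. Our contribution is to obtain (2) in polynomial time. We know of no earlier code that does so, even with k′(α−1) in place of D(T). Weighting over arbitrary partitions of the contexts [6] takes time exponential in their number and does not treat permutations. Work on sparse Markov models fits such partitions by clustering [7, 8], without pointwise redundancy bounds. Permutation-equivalent distributions have been used to shrink confidence sets [9]. Adaptation to zero probabilities, without sharing among states, is available through sub-alphabet weighting (see [10]).

The closest method comes from multitask learning, where the ideal mixture is as hard to compute as a permanent [11]. Koolen, Adamskiy and Warmuth [12] avoid that mixture by using *specialists* [13], one for each expert and each set of tasks. We borrow this idea. Applied directly, with a grid of distributions as experts, it needs on the order of n^{(α−1)/2} experts before any permutations are considered.

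Our specialists instead carry a single number. We separate the entries of a distribution by the familiar Poisson form of the multinomial likelihood [14, 15], and we combine the specialists by defensive forecasting, which goes back to Levin (see [16, 17]). By itself this separation would charge α parameters per distribution, and would not recover (1). The main new ingredient is a slightly slowed Poisson clock, under which a value v costs only ½(1−v) log n. These costs add up to exactly ½(α−1) log n over a distribution.

Our code attains the leading term of the mixture proposed in [4], but it does not compute that mixture. It is also slower than P-Context, and we make no claim of practicality.

Section 2 defines D(T). Section 3 introduces the specialists and their scores. Section 4 presents the algorithm, the main theorem, a converse and the running time. A numerical lemma is proved in the Appendix.

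## 2 Tree Models with Shared Values

Let A be an alphabet of α ≥ 2 symbols. We write log for the binary logarithm and [·] for an indicator, and we set 0⁰ = 1. A *node* is a string over A of length at most m, and λ denotes the root. A node is *active* at time t if it is a prefix of x_{t−1}x_{t−2}⋯, where the sequence is preceded by copies of a fixed symbol. Let n_s count the times at which s has been active, and let n_{s,a} count those among them at which the symbol a occurred.

A *tree source* T consists of a complete α-ary tree, with a set S of k leaves called *states*, and a distribution p(·|s) for each state. It assigns the probability

$$P_T(x^n)=\prod_{s\in S}\prod_{a\in A}p(a|s)^{n_{s,a}}.$$

A sequential code chooses a distribution q_t on A as a function of x^{t−1}. Its ideal length is L(x^n) = −log Q(x^n), where Q(x^n) = ∏_t q_t(x_t).

The *shape* of a state is its probability vector sorted in decreasing order. Repeatedly merging complete sets of sibling leaves of equal shape gives the permutation-minimal tree of [4], with k′ leaves. The number d of distinct shapes is therefore at most k′.

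Let 𝒱 be the set of numbers that occur among the p(a|s), so that |𝒱| ≤ dα. For positive v ∈ 𝒱, let μ(v) be the smallest multiplicity of v in a shape that contains it. Define

$$D(T)=\sum_{v\in\mathcal V,\ v>0}\big(1-\mu(v)\,v\big).\tag{3}$$

**Lemma 1** *If the i-th shape has ν_i distinct positive entries, then*

$$D(T)\le\sum_{i=1}^d(\nu_i-1)\le d(\alpha-1)\le k'(\alpha-1).$$

*The first inequality is an equality if no two shapes share a positive value.*

**Proof.** Let μ_i(v) be the multiplicity of v in the i-th shape. Its entries add up to one, so ν_i − 1 = Σ_v (1 − μ_i(v)v), summed over its distinct positive entries. All these terms are non-negative. Summing over i produces every term of (3), and produces other terms only if a value is shared. The remaining inequalities are immediate. □

For example, take a binary source of order m ≥ 1 in which p(1|s) is 0.1 or 0.3 according to the parity of s. No siblings merge, so k′ = 2^m, whereas D(T) = 2. If instead every state gives probability 0.9 to a symbol of its own choice and divides the rest equally, then k′(α−1) = α−1 and D(T) = 1.

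To see that ranking gives no pointwise guarantee, run P-Context with m = 0 on (10)^{n/4}0^{n/2}, breaking ties in favor of 0. Every symbol in the first half has rank 2, and every symbol in the second half has rank 1. The code length is thus at least n. A memoryless source with p(1) = 1/4 needs fewer than 0.82n bits.

## 3 Sequential Scores for Groups of Cells

A *cell* is a pair (s,a) of a node and a symbol. Suppose that x^t has been encoded with positive distributions q_1, …, q_t. For v ≥ 0, define

$$y_{s,a}=\prod_{i\le t:\ s\text{ active at }i}q_i(a)^{[x_i=a]}e^{-q_i(a)},\qquad f_{s,a}(v)=\frac{v^{n_{s,a}}e^{-vn_s}}{y_{s,a}}.\tag{4}$$

Exactly one state of T is active at each time. Hence the product of the y_{s,a} over S×A is Q(x^t)e^{−t}. With v = p(a|s), the product of the numerators is P_T(x^t)e^{−t}. Therefore

$$\frac{P_T(x^t)}{Q(x^t)}=\prod_{(s,a)\in S\times A}f_{s,a}\big(p(a|s)\big).\tag{5}$$

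We will bound this product by collecting the cells that carry the same value.

A *group* G is a set of cells, possibly empty, none of whose nodes is a proper prefix of another. At most one of its nodes is active at any time. The *block* of G at one of its nodes s is {a : (s,a) ∈ G}. For 0 ≤ μ ≤ α, let 𝒢_μ be the set of groups all of whose blocks have at least μ elements. We write y_G and f_G for products over the cells of G.

For an integer c ≥ 0 and a real u ≥ 0, put

$$\tau(u)=u+1-\tfrac12\ln(u+2),\qquad \phi(c,u)=\frac1{\sqrt\pi}\int_0^\infty\theta^{c-1/2}e^{-\theta\tau(u)}\,d\theta=\frac{\Gamma(c+\frac12)}{\sqrt\pi\,\tau(u)^{c+1/2}}.\tag{6}$$

Note that (u+1)/2 ≤ τ(u) ≤ u+1 and φ(0,0) < 5/4. The function φ is a Poisson analog of the Krichevsky–Trofimov mixture [18], with the elapsed time u replaced by the slower clock τ(u). Part (a) of the next lemma says that the slowdown is affordable, and part (b) says what it saves.

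**Lemma 2** *(a) Let β ≥ 1 and r = (c+½)/τ(u+β). Then*

$$\phi(c+1,u+\beta)=r\,\phi(c,u+\beta),\qquad\phi(c,u+\beta)\le e^{-\beta r}\phi(c,u).$$

*(b) For every θ ≥ 0,*

$$\theta^ce^{-\theta u}\le e^\theta(u+2)^{(1-\theta)/2}\phi(c,u).$$

**Proof.** (a) The identity follows from (6). Write τ′ = τ(u+β). Since ln(u+β+2) > 1,

$$2\tau'+\beta\le2u+3\beta+1\le2\beta(u+2).$$

Using 1−e^{−z} ≤ 2z/(2+z) for z ≥ 0, and then ln(1+z) ≤ z, we get

$$\tau'\big(1-e^{-\beta/\tau'}\big)\le\beta-\frac{\beta^2}{2\tau'+\beta}\le\beta-\frac{\beta}{2(u+2)}\le\beta-\frac12\ln\Big(1+\frac\beta{u+2}\Big)=\tau'-\tau(u).$$

Thus τ(u)/τ′ ≤ e^{−β/τ′}. Raising this to the power c+½ gives the inequality.

(b) We have Γ(c+½) ≥ √π (c/e)^c. This is an equality at c = 0, and the induction step is $\ln(c+\frac12)\ge\int_c^{c+1}\ln z\,dz$, which holds by concavity. With τ = τ(u), maximizing over θ gives

$$\theta^ce^{-\theta\tau}\le\Big(\frac c{e\tau}\Big)^c\le\sqrt\tau\,\phi(c,u).$$

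Multiply by $e^{\theta(\tau-u)}=e^\theta(u+2)^{-\theta/2}$ and use τ ≤ u+2. □

A *specialist* is a pair (μ,G) with G ∈ 𝒢_μ. Its *score* is Z_{0,G} = f_G(0) if μ = 0. For μ ≥ 1 the score is

$$Z_{\mu,G}=\frac{\phi(c,u)}{\mu^c\,y_G},\qquad c=\sum_{(s,a)\in G}n_{s,a},\qquad u=\frac1\mu\sum_{(s,a)\in G}n_s.\tag{7}$$

Here c ≤ u, because blocks have at least μ elements. Also u ≤ αt, because no two nodes of G are active together. Lemma 2(b) gives

$$f_G(\theta/\mu)\le e^\theta(u+2)^{(1-\theta)/2}Z_{\mu,G}\qquad(\theta\ge0).\tag{8}$$

**Lemma 3** *Let Z be a score, and let Z(q,x) be its value after one more symbol x is encoded with a positive distribution q. Then Z(q,x) is convex in q, and Σ_x q(x)Z(q,x) ≤ Z.*

**Proof.** If no node of the group is active, the score does not change. Otherwise, let B be the block at the active node. We claim that

$$Z(q,x)=Z\,\kappa\,\Big(\frac{\rho}{q(x)}\Big)^{[x\in B]}e^{\,q(B)-|B|\rho},\tag{9}$$

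where ρ ≥ 0 and 0 < κ ≤ 1 depend on neither q nor x. For μ = 0, this holds with ρ = 0 and κ = 1. For μ ≥ 1, the count c grows by [x∈B] and u grows by β = |B|/μ ≥ 1. Lemma 2(a) then gives (9) with ρ = r/μ.

The right side of (9) is a non-negative multiple of exp(q(B) − [x∈B] ln q(x)), so it is convex in q. With z = |B|ρ − q(B), its mean under q is Zκ(1+z)e^{−z} ≤ Z. □

The next lemma turns a bound on the mean into a bound for every outcome. It is a form of Levin's lemma [16], and we include the proof.

**Lemma 4** *Let W(q,x) ≥ 0 be continuous in q, with Σ_x q(x)W(q,x) ≤ W for all positive distributions q. For 0 < ε < 1 there is a distribution q with all entries at least ε/α such that max_x W(q,x) ≤ W/(1−ε).*

**Proof.** For any distribution r, let q_r = (1−ε)r + ε/α. Then Σ_x r(x)W(q_r,x) ≤ W/(1−ε). Hence r lies in the closed set C_x = {r : W(q_r,x) ≤ W/(1−ε)} for some x in its support. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets of a simplex with this covering property have a common point. □

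## 4 The Value-Weighting Algorithm

We first assign prior weights to groups. For g ∈ {1, …, α}, generate a group at random, starting at the root. Each node s that is reached is treated independently, as follows.

- With probability g/(g+1), it is left blank.
- With probability (2α)^{−|B|}/(2g+2), it receives the block B, for each non-empty B ⊆ A.
- If |s| < m, then with probability 1/(2g+2) it is split, and all its children are reached.

These probabilities add up to less than one, since Σ_{B≠∅}(2α)^{−|B|} ≤ √e − 1. With the remaining probability, the whole process fails. Let w_g(G) be the probability that it produces G.

Suppose that G is non-empty and that its nodes are leaves of a complete tree with k leaves. Let ℓ(G) count the distinct prefixes of these nodes, the nodes themselves included. One way to produce G is to split the proper prefixes, assign the blocks, and leave all other reached nodes blank. The blank nodes belong to the tree and none is a prefix of another, so there are at most k of them. Hence

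$$w_g(G)\ge(2\alpha)^{-|G|}(2g+2)^{-\ell(G)}e^{-k/g}.\tag{10}$$

The *total weight* after t symbols is

$$W_t=\frac1{\alpha(\alpha+1)}\sum_{g=1}^\alpha\sum_{\mu=0}^\alpha\sum_{G\in\mathcal G_\mu}w_g(G)\,Z_{\mu,G}.\tag{11}$$

Let W_t(q,x) be the value it would take if q_t = q and x_t = x. Put ε_t = 1/(4t(t+1)), and let Δ_t be the simplex of distributions with all entries at least ε_t/α. The algorithm is the following.

**Step 0.** Set all counts to 0, all y_{s,a} to 1, and t = 1.

**Step 1.** By a deterministic rule, find q_t ∈ Δ_t at which the convex function max_x W_t(q,x) is within ε_t of its minimum over Δ_t.

**Step 2.** Encode x_t with q_t.

**Step 3.** Update the counts and the y_{s,a} at the m+1 active nodes. Increase t and return to Step 1.

The decoder can reproduce Step 1, and n need not be known in advance.

**Theorem 1** *For every n ≥ 1, every x^n ∈ A^n, and every tree source T of depth at most m with k states and d shapes, the Value-Weighting algorithm satisfies*

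$$L(x^n)\le-\log P_T(x^n)+\frac{D(T)}2\log n+C,\tag{12}$$

*where*

$$C=(k+3d)\,\alpha\log(2\alpha)+k(\alpha+2d)\log\big(11\min\{d,\alpha\}\big).$$

*In particular,*

$$\frac1nE_TL(x^n)\le H_n(T)+\frac{D(T)}{2n}\log n+\frac Cn.$$

By Lemma 1, this bound implies (1). It also improves [4, Theorem 2]: a shape with j < α positive entries is charged at most j−1 parameters, rather than j.

**Proof of Theorem 1.** Lemmas 3 and 4 and the choice in Step 1 give W_t ≤ W_{t−1}/(1−ε_t) + ε_t. Since W_0 < 5/4 and Σ_t ε_t = 1/4, for every sequence and every t we have

$$W_t\le\frac{5/4+1/4}{1-1/4}=2.\tag{13}$$

Every specialist therefore satisfies w_g(G)Z_{μ,G} ≤ 2α(α+1) ≤ 3α².

For v ∈ 𝒱, let G_v = {(s,a) ∈ S×A : p(a|s) = v}. These groups partition S×A. If v > 0, then G_v ∈ 𝒢_{μ(v)} and θ = μ(v)v ≤ 1. Apply (8), using u+2 ≤ 2αn and $e^\theta(2\alpha)^{(1-\theta)/2}\le2\alpha$. This gives

$$f_{G_v}(v)\le\frac{(2\alpha)^3}{w_g(G_v)}\,n^{(1-\mu(v)v)/2}.$$

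If v = 0, the same bound holds without the power of n, since f_{G_0}(0) is itself a score. By (5), (3) and |𝒱| ≤ dα,

$$\log\frac{P_T(x^n)}{Q(x^n)}\le\frac{D(T)}2\log n+3d\alpha\log(2\alpha)+\sum_{v\in\mathcal V}\log\frac1{w_g(G_v)}.\tag{14}$$

It remains to bound the last sum. First, Σ_v |G_v| = kα. Next, each leaf is counted in at most α of the numbers ℓ(G_v), and each of the (k−1)/(α−1) internal nodes in at most dα of them. Thus Σ_v ℓ(G_v) ≤ k(α+2d). Finally, choose g = min{d,α}, so that |𝒱|k/g ≤ k max{d,α} ≤ k(α+2d). By (10), the last sum in (14) is at most

$$k\alpha\log(2\alpha)+k(\alpha+2d)\log\big(e(2g+2)\big).$$

Since e(2g+2) ≤ 11g, this proves (12). Taking expectations gives the second claim. □

We next consider how far (12) can be improved. Rissanen's bound [1] applies to families with D free parameters whose maximum-likelihood estimates are asymptotically normal. It says that no code has expected redundancy below (1−ε)(D/2) log n, except on a set of parameters of vanishing volume. Suppose that T is ergodic, that all its states are recurrent, and that no two of its shapes share a positive value. Varying the positive values while keeping the zeros and equalities gives such a family, in which the estimates are pooled frequencies. By Lemma 1 it has D(T) parameters, so the coefficient in (12) is optimal in this sense. When shapes do share values, we do not claim that D(T) is optimal.

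For sources with one shape, the next result shows that C is also optimal to first order. Both C and the constant below equal (1+o(1)) kα log α as k and α grow.

**Theorem 2** *Fix a complete tree with k leaves, and let T range over the sources on it that have a single shape. For every code, as n → ∞,*

$$\sup_TE_T\big[L(x^n)+\log P_T(x^n)\big]\ge\frac{\alpha-1}2\log n+(k-2)\log\alpha!-2\alpha-o(1).$$

**Proof.** Draw the shape p uniformly from the sorted probability vectors. Independently, draw a tuple Π of k uniform permutations, which assign the entries of p to symbols at each state. The supremum is at least the mutual information

$$I(p,\Pi;X^n)=I(\Pi;X^n)+I(p;X^n\mid\Pi).$$

Almost surely the entries of p are positive and distinct. Every state then recurs infinitely often, and sorting its counts eventually reveals its permutation. By Fano's inequality, I(Π;X^n) → k log α!.

In its first α−1 coordinates, p has differential entropy −log(α!(α−1)!) ≥ −2 log α!. Given Π, the sequence determines n independent draws from p. Their frequencies estimate each coordinate with mean squared error at most 1/(4n). The Gaussian bound on entropy shows that the conditional differential entropy of p is at most

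$$\frac{\alpha-1}2\log\frac{2\pi e}{4n}\le-\frac{\alpha-1}2\log n+2\alpha.$$

Combining these estimates proves the theorem. □

We turn to the running time. The sum (11) is far too long to enumerate. However, for any numbers ξ_{s,a} attached to the cells, the definition of w_g gives

$$\sum_{G\in\mathcal G_\mu}w_g(G)\prod_{(s,a)\in G}\xi_{s,a}=F_\lambda,$$

where F obeys a recursion of the CTW type:

$$F_s=\frac g{g+1}+\frac{E_s+[\,|s|<m\,]\prod_{a\in A}F_{sa}}{2g+2},\qquad E_s=\sum_{|B|\ge\max\{\mu,1\}}\ \prod_{a\in B}\frac{\xi_{s,a}}{2\alpha}.\tag{15}$$

The term E_s is a sum of elementary symmetric polynomials, and takes O(α²) arithmetic operations. The Appendix reduces (11) to this recursion and proves the following lemma. In it, "poly" denotes a polynomial in α, m and b.

**Lemma 5** *Fix integers N and b ≥ ln(αN+2), and suppose that the distributions supplied are rational and of poly length. There is a deterministic data structure with the following properties.*

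*(a) It can be built at any time up to N in N√K · poly bit operations, where K ≥ 1 bounds the number of nodes of length m that have been active.*

*(b) At a subsequent time t ≤ N, suppose that the active node of length m has been active i times before. For any q ∈ Δ_t and x ∈ A, the structure returns W_t(q,x) with additive error O(αN²e^{−b}) in √(N/(i+1)) · poly bit operations. It can be updated with (q_t,x_t) at the same cost.*

**Theorem 3** *The Value-Weighting algorithm can be implemented deterministically so that its first n steps take n√K · poly(α, m, log n) bit operations, where K is the number of nodes of length m that are active during these steps.*

**Proof.** We use the ellipsoid method in the following form ([19, Section 4.3], applied to the epigraph). Let a convex function on the standard simplex have absolute value and Lipschitz constant at most M. Then it can be minimized to within ε using a number of bit operations and evaluations polynomial in α and log(M/ε). The evaluations are at rational points of polynomial length and are needed to polynomially many bits.

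The set Δ_t is a scaled copy of the standard simplex. On it, Lemma 3 and (13) give W_t(q,x) ≤ 2α/ε_t. By (9), each partial derivative is at most α/ε_t times this bound in absolute value. Step 1 therefore needs poly(α, log t) evaluations, each to poly(α, log t) bits.

Divide time into phases N/2 < t ≤ N, with N a power of two. At the start of each phase, build the structure of Lemma 5 with a sufficiently large b = poly(α, log N). By the Cauchy–Schwarz inequality, the factors √(N/(i+1)) incurred in the phase add up to at most

$$\sum_{|s|=m}\ \sum_{i=1}^{n_s}\sqrt{N/i}\ \le\ 2\sqrt N\sum_{|s|=m}\sqrt{n_s}\ \le\ 2N\sqrt K.$$

Summing over the phases, all of which have N < 2n, completes the proof. □

**Corollary 1** *There is a sequential code, running in time polynomial in n and α, that satisfies (12) for every tree source of any depth m, with C increased by m log α + 2 log(m+2).*

**Proof.** Let Q_m be the assignment of the algorithm with depth bound m. Obtain Q′_m from it by replacing its first m conditional distributions with uniform ones, so that Q′_m ≥ α^{−m}Q_m. Use the mixture Σ_{m≥0} Q′_m/((m+1)(m+2)). On sequences of length n, the terms with m ≥ n add up to α^{−n}/(n+1). Only the depths m < n need to be run, and Theorem 3 applies to each. □

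## A Appendix: Proof of Lemma 5

Put U = αN+2, so that U ≤ e^b. We consider any configuration reached by at most N steps, the last of which may be a trial step (q,x) with q ∈ Δ_t. By (13) and Lemma 3, its total weight W is at most 8αN(N+1). Its specialists have 0 ≤ c ≤ u ≤ U−2. All constants in O(·) are absolute.

We use the error bound for the trapezoidal rule [20, Theorem 5.1]. Let ψ be analytic in the strip |Im ζ| < η₀ and tend to zero uniformly there as |Re ζ| → ∞. Suppose that ∫|ψ| ≤ M along every horizontal line in the strip. Then, for every h > 0,

$$\Big|h\sum_{j\in\mathbb Z}\psi(jh)-\int_{\mathbb R}\psi\Big|\le\frac{2M}{e^{2\pi\eta_0/h}-1}.\tag{A.1}$$

**Discretizing the value.** Write τ = τ(u) and $\psi(\zeta)=\zeta^{2c}e^{-\tau\zeta^2}$, so that ∫ψ = √π φ(c,u). For real ζ and η,

$$|\psi(\zeta+\mathrm i\eta)|=(\zeta^2+\eta^2)^ce^{-\tau\zeta^2}e^{\tau\eta^2}.$$

By (6), $\binom cr\phi(c-r,u)\le\phi(c,u)(2\tau)^r/r!$ for 0 ≤ r ≤ c. Expanding the binomial shows that ∫|ψ| along the line at height η is at most $e^{3\tau\eta^2}\sqrt\pi\,\phi(c,u)$. Take η₀ = U^{−1/2} and h = η₀/b. Since τ ≤ U, the relative error in (A.1) is O(e^{−b}).

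Let θ_j = (jh)². Restricting the integral in (6) to [1,2] gives √π φ(c,u) ≥ e^{−2τ}/2. Since c ≤ 2τ and τ ≥ ½, for θ ≥ 16 we have

$$\frac{\theta^ce^{-\tau\theta}}{\sqrt\pi\,\phi(c,u)}\le2e^{-\tau(\theta-2\ln\theta-2)}\le2e^{-\theta/4}.$$

Dropping the terms with θ_j > 16b thus adds a relative error O(e^{−b}). After pairing j with −j, there remain O(b^{3/2}√U) non-negative terms.

**Factoring the clock.** With X = u+2 ∈ [2,U], we have $e^{-\tau\theta}=e^{-\theta u}e^{-\theta}X^{\theta/2}$. We approximate the power by a sum of exponentials, as in [21]. For θ ≤ 16b, write θ/2 = r − σ, where r ≤ 8b+2 is an integer and 1 ≤ σ < 2. With δ = e^{−3b},

$$X^r=\big(1+O(e^{-b})\big)\Big(\frac{1-e^{-\delta X}}\delta\Big)^r,\qquad X^{-\sigma}=\frac1{\Gamma(\sigma)}\int_{\mathbb R}\exp\big(\sigma\zeta-Xe^\zeta\big)\,d\zeta.$$

Along a line at height |η| ≤ π/3, the modulus of the integrand has integral Γ(σ)(X cos η)^{−σ} ≤ 4Γ(σ)X^{−σ}. So (A.1) with step 1/b has relative error O(e^{−b}). On the real line the integrand is at most e^{−|ζ|}, while X^{−σ} ≥ e^{−2b}. The terms with |ζ| > 3b can therefore be dropped with relative error O(e^{−b}).

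Multiplying out the two approximations gives

$$\phi(c,u)=\big(1+O(e^{-b})\big)\sum_{j,l}\omega_{jl}\,\theta_j^c\,e^{-(\theta_j+z_{jl})u}.\tag{A.2}$$

For each j there are O(b³) indices l. The coefficients are explicit and independent of (c,u). They satisfy |ω_{jl}| ≤ e^{O(b²)} and 0 ≤ z_{jl} ≤ e^{O(b)}.

By (7) and (A.2), for μ ≥ 1 the score Z_{μ,G} equals $\sum_{j,l}\omega_{jl}\prod_{(s,a)\in G}\xi_{s,a}$ up to a relative error O(e^{−b}), where

$$\xi_{s,a}=f_{s,a}(\theta_j/\mu)\,e^{-z_{jl}n_s/\mu}.\tag{A.3}$$

For μ = 0 the score is exactly a product, with ξ_{s,a} = f_{s,a}(0). Thus, up to an error O(We^{−b}), the total weight is a linear combination of root values F_λ of (15). There is one for each (g,μ,j,l) with μ ≥ 1, and one for each g with μ = 0.

**Discarding distant values.** Let μ ≥ 1. The bound on W, together with (8), gives

$$\sum_{G\in\mathcal G_\mu}w_g(G)f_G(\theta/\mu)\le e^{\mathrm{poly}}\qquad(0\le\theta\le16b).\tag{A.4}$$

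In particular, F_λ ≤ e^{poly}. A group of one cell has prior weight at least (2α)^{−1}(2g+2)^{−m−1}2^{−αm}. Taking μ = 1 in (A.4) therefore shows that f_{s,a}(v) ≤ e^{poly} for 0 ≤ v ≤ 16b. Moreover, if n_s > 0, the inequality ln z ≤ 2(√z − 1) gives

$$f_{s,a}(v)\le f_{s,a}(n_{s,a}/n_s)\,\exp\Big(-\big(\sqrt{vn_s}-\sqrt{n_{s,a}}\big)^2\Big).$$

Say that j is *near* the cell (s,a), for the given μ, if $\big|\sqrt{\theta_jn_s/\mu}-\sqrt{n_{s,a}}\big|\le R$. Replace ξ_{s,a} by zero when j is not near. Nodes with n_s = 0 are unaffected. At each of the at most (m+1)N other nodes, E_s decreases by at most e^{poly−R²}, where the polynomial does not depend on R.

The root value F_λ is an affine function of F_s with non-negative coefficients, and F_s ≥ ½. Hence decreasing E_s by an amount ε decreases F_λ by at most εF_λ. Making the replacements one node at a time, each root value changes by at most e^{poly−R²} in all. Since Σ|ω_{jl}| ≤ e^{poly}, some integer R = poly makes the total change at most e^{−b}.

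**The data structure.** For every node that has been active, store the counts, the numbers ln y_{s,a}, and all the values F_s computed with these replacements. At a node that has never been active, all ξ equal 1, so F_s depends only on (|s|,g,μ) and can be tabulated. Store also the linear combination of the root values.

Recomputing the counts and the ln y_{s,a} from the past takes N · poly operations. Filling the tables takes min{K,N}√N · poly operations. This proves (a).

A trial step or an update changes only the m+1 active nodes. For μ ≥ 1, it affects only those j that are near some active cell before or after the step. If i ≥ 1, every active node has n_s ≥ i, and so at most 1 + 2R√α/(h√i) indices are near any one of its cells. If i = 0, we process all O(b^{3/2}√U) indices. In either case, √(N/(i+1)) · poly indices are affected. For these indices, and for μ = 0, we recompute (15) along the active path and replace the corresponding terms of the stored sum. The changes made by a trial step are then undone. This gives the operation count in (b).

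Finally, we check the precision. All ξ_{s,a}, root values and coefficients are at most e^{poly} in absolute value. The recursion (15) has no subtractions, has F_s ≥ ½, and magnifies small relative errors by a factor O(α) at each of its m+1 levels. Numbers of poly bits therefore keep the total rounding error below e^{−b}. We round each term of the stored sum to a common fixed-point format, and add or remove terms exactly, so that errors do not accumulate over time. □
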